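\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cF}{\mathcal{F}}

\begin{document}
\title{Download Cost of Private Updating\\ with Changes of Unknown Size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the private updating of one of $K$ independent $L$-bit messages from $N$ replicated databases when the size of the change is random and its distribution depends on the message. The length of a download can then reveal the desired index. For arbitrary known correlations, zero error, perfect privacy and any number of rounds, we bound the optimal expected download on both sides by the value of an optimal transport problem. Without collusion, and up to lower-order terms, the bounds are within a factor $(1+m^{-1/2})^2\le 4$ if every size distribution is shared by at least $m\ge1$ messages, so they meet as $m$ grows. As a consequence, if only the \emph{average} number of flipped bits is bounded by $f$, the cost for the worst library is $(\gamma_N/2+o(1))f\log_2(L/f)\ln(L/f)$ as $L/f\to\infty$, where $\gamma_2=2$, $\gamma_3=1$ and $\gamma_N\sim1/\ln N$. Privacy thus costs an unbounded factor. With $T$ colluding databases, the bounds meet for long messages and a fixed number of size distributions, each shared by many (but subexponentially many) messages. We evaluate the transport problem up to universal constants. In this regime it shows a cube-root threshold: padding is order-optimal for all size distributions if and only if $N=O(T^3)$.
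\end{abstract}

\section{Introduction}

Private information retrieval (PIR) \cite{chor} lets a user fetch one of $K$ messages from $N$ replicated databases while hiding its choice from each of them. Sun and Jafar \cite{sj} showed that every desired bit costs
\begin{align}
\frac1C=1+\frac1N+\cdots+\frac1{N^{K-1}}
\end{align}
downloaded bits, which is less than $2$ for $N\ge2$. If any $T$ databases may collude, $1/N$ is replaced by $T/N$ \cite{tpir}. Additional rounds do not help \cite{multi}.

Herren, Arafa and Banawan \cite{hab} asked how much is saved when the user already holds an outdated copy. In their \emph{private updating} problem at most $f$ of the $L$ bits have changed. The user retrieves a syndrome in place of the message, and their bounds equal $\bar L/C$ up to rounding, where $\bar L=\log_2\sum_{i\le f}\binom Li$.\footnote{Their scheme calls for an $[L,L-\lceil\bar L\rceil,2f+1]$ code. Such codes do not always exist: the Plotkin bound excludes $f=L/4$ for large $L$. We do not use them.} They leave other kinds of correlation open. Later work adds a cache \cite{stark} and treats memoryless noisy side information \cite{zc}. The closest work to ours is semantic PIR \cite{sem}, in which messages have different but deterministic lengths. In all these models the amount of information that the user needs is essentially fixed by its demand and the parameters of its side information. This fails in the applications that motivate \cite{hab}. One stock moves a little every day, while another is usually still and occasionally jumps. The \emph{length} of a download is then evidence about the index. Latent-variable PIR \cite{lv} also hides a variable that is correlated with the demand, but it concerns equal lengths and one database.

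In this paper, every message has its own arbitrary correlation with the outdated copy, and neither side need know how large the change is. The obvious protection is to pad the update so that its length has the same distribution for all messages. But the user can also vary the number of databases that it downloads from, and no single database sees that number. We ask what the optimal combination is, and whether any other scheme does better.

We show that the answer is governed by a transport problem. Choose random download lengths $S_1,\dots,S_N$ so that the law of any $T$ of them is independent of the index, and so that the $N-T$ smallest add up to the size of the update. The least expected total is achievable in two rounds, with an additive overhead of $O(TN\log(NL))$ bits. For $T=1$ and costs much larger than $N\log(NL)+\log K$, it is optimal within a factor $4+o(1)$ for every library, and asymptotically optimal when each size distribution is shared by many messages. We deduce that replacing the maximum Hamming distance of \cite{hab} by an average raises the worst-case cost from order $f\log(L/f)$ to order $f\log^2(L/f)$, and we identify the leading constant. For general $T$ we prove optimality for long messages with a fixed number of widely shared size distributions. For long messages whose changes have entropy at most $\rho L$, the worst-case cost per bit of this bound is of order
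\[
\frac N{N-T}\Big(1+\frac{\log(1/\rho)}{\log\max\{2,N/T^3\}}\Big).
\]

An entropy converse sees only the mean size of an update. We therefore prove a pointwise form of the interference bound of \cite{sj,hab}, by likelihood ratios in the manner of \cite{han}. The scheme combines syndrome decoding \cite{discus,hab} with polynomial PIR \cite{hhg,fh}. Optimizing the tail of a sum under fixed marginals is a classical problem of risk aggregation \cite{ep}. For $T>1$ we use the duality between equal $T$-wise marginals and polynomials of degree $T$ \cite{bivw}, and the quadratically spaced interpolation nodes of \cite{spalek}.

\section{System Model}

The independent messages $W=(W_1,\dots,W_K)$, $W_k\in\{0,1\}^L$, are replicated at $N$ databases. Any $T$ of these may collude, $1\le T<N$. Logarithms are binary, and $\cT$ always denotes a set of $T$ databases.

Message $k$ comes with a publicly known joint pmf $P_k$ of $W_k$ and an outdated copy $\hat W$. The copy takes values in any finite set, so it may include a time stamp. If the desired index is $\theta=k$, the user holds $\hat W\sim P_k(\cdot|W_k)$, independent of the other messages, and we write $\PP_k$ and $\E_k$. We call $(P_1,\dots,P_K)$ a \emph{library}. It is \emph{additive} if each $W_k$ is uniform and $\hat W=W_k\oplus\bar W_k$, with the change $\bar W_k$ independent of $W_k$. The library in \cite{hab} is additive, with every $\bar W_k$ uniform on the same Hamming ball.

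A scheme has any finite number of rounds and uses finite alphabets. The user has private randomness $U$, independent of $(W,\hat W)$. In round $i$ it sends database $n$ a query $Q_{n,i}$, which is a function of $(\theta,\hat W,U)$ and all earlier answers. The answer $A_{n,i}$ is a function of $W$ and the queries received by database $n$. It belongs to a binary prefix-free code determined by that database's conversation so far; the code may consist of the empty word alone. Let $S_n$ be the total number of bits sent by database $n$, and let $V_\cT$ collect the queries and answers of the databases in $\cT$.

The \emph{privacy constraint} is that, for every $\cT$,\footnote{The constraint in \cite{hab} also lists the outdated copy. We omit it, since the databases do not see it, and one that did could compare it with the messages.}
\begin{align}\label{eq:priv}
\text{the law of }(V_\cT,W)\text{ under }\PP_k\text{ does not depend on }k.
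\end{align}
We drop the subscript $k$ for functions of $(V_\cT,W)$. The \emph{correctness constraint} is that $W_\theta$ is a function of $(\theta,\hat W,U)$ and the answers. The download cost is $D=\sum_n\E S_n$, and $D^*$ is its infimum over all schemes. As in \cite{sj,hab}, upload and computation are not charged.

\section{Main Results}

Define the \emph{size} of an update of message $k$ as
\begin{align}\label{eq:size}
\Lambda_k=\min\Big\{L,\ \log\frac1{P_k(W_k|\hat W)}\Big\}.
\end{align}
When $W=w$, the \emph{profile} of message $k$ is the conditional law of $\Lambda_k$ given $W_k=w_k$. In an additive library it does not depend on $w$.

For $s\in[0,\infty)^N$, let $g(s)$ be the sum of its $N-T$ smallest coordinates, and let $X_t(s)=|\{n:s_n>t\}|$. Truncating every coordinate at $c$ gives
\begin{align}\label{eq:trunc}
g(\min\{s,c\})\ge\min\{g(s),c\}.
\end{align}
Let $\cF$ be a finite family of finitely supported laws on $[0,\infty)$, and write $\bar F(t)=F((t,\infty))$. An \emph{allocation} for $\cF$ consists of random vectors $S^F\in[0,\infty)^N$, $F\in\cF$, such that
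\begin{itemize}
\item[(A1)] $\PP(g(S^F)>t)\ge\bar F(t)$ for all $t$ and $F$;
\item[(A2)] for every $\cT$, the law of $(S^F_n)_{n\in\cT}$ does not depend on $F$.
\end{itemize}
Condition (A1) says that $S^F$ can be coupled with $\Lambda\sim F$ so that $g(S^F)\ge\Lambda$. The cost of an allocation is $\E\sum_nS_n^F$. Let $\Phi(\cF)$ be the infimum of the cost, with $\Phi(\emptyset)=0$. Finally, let $\cF_m(w)$ be the set of laws that are the profile of at least $m$ messages when $W=w$, and put
\[
\Phi_m=\E\,\Phi(\cF_m(W)).
\]

\begin{theorem}\label{th:main}
The following hold for every library and every $m\ge1$.
\begin{itemize}
\item[(a)] $D^*\le\Phi_1+5TN\log(4NL)$, using two rounds.
\item[(b)] If $T=1$, then $\sqrt{\Phi_m}\le(1+m^{-1/2})\sqrt{D^*}+\sqrt{6\log(8NK)}$.
\item[(c)] For any $T$ and $\epsilon>0$, if $|\cF_m(w)|\le r$ for all $w$, then
\[
\Phi_m\le(1+c/m)D^*+\epsilon L+c\log(2K),
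\]
where $c$ depends only on $N$, $r$ and $\epsilon$.
\end{itemize}
\end{theorem}

\begin{remark}
Suppose that every profile is always shared by at least $m$ messages, so that $\Phi_m=\Phi_1$. This is no restriction for $m=1$. If $T=1$ and $N\log(NL)+\log K=o(\Phi_1)$, then
\[
(1+m^{-1/2})^{-2}-o(1)\le D^*/\Phi_1\le1+o(1).
\]
For any $T$, we get $D^*=\Phi_1+o(L)$ when $N$ and $r$ are fixed, $m\to\infty$ and $\log K=o(L)$. In the model of \cite{hab}, $\Phi_1=\frac N{N-1}\bar L$, which is the limit of $\bar L/C$ as $K\to\infty$.
\end{remark}

\emph{Padding} is the allocation in which all coordinates are equal and $g(S^F)$ has tail $\max_F\bar F$. It gives
\begin{align}\label{eq:pad}
\Phi(\cF)\le\frac N{N-T}M(\cF),\qquad M(\cF)=\int_0^\infty\max_{F\in\cF}\bar F(t)\,dt.
\end{align}
The next theorem determines how much can be gained over it.

\begin{theorem}\label{th:eval}
Let $R=\max\{2,N/T^3\}$ and
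\[
B(\cF)=\sum_{j\in\mathbb Z}b_j,\qquad b_j=\max_{F\in\cF}\E_{\Lambda\sim F}\big[\Lambda\,\mathbf 1\{R^j<\Lambda\le R^{j+1}\}\big].
\]
For all $1\le T<N$ and all nonempty $\cF$,
\[
\frac1{160}\cdot\frac N{N-T}B(\cF)\le\Phi(\cF)\le160\cdot\frac N{N-T}B(\cF).
\]
\end{theorem}

\begin{remark}
If $R=2$, then $M/2\le B\le4M$ (see \eqref{eq:BM}), so padding is optimal up to a constant factor. The same holds whenever $R$ is bounded, since $M\le RB$. On the other hand, take the laws that equal $2^i$ with probability $2^{-i}$ and $0$ otherwise, for $1\le i\le\log R$. They have $B=1$ and $M\ge\frac12\lfloor\log R\rfloor$. Hence padding is an order-optimal allocation for all $\cF$ if and only if $N=O(T^3)$.
\end{remark}

\begin{corollary}\label{cor}
Fix $N$, $T$ and $\rho\in(0,1]$. For all large $L$, the supremum of $D^*$ over all $K$ and all additive libraries with $H(\bar W_k)\le\rho L$ for every $k$ is within universal constant factors of
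\[
\frac N{N-T}\,\rho L\,\Big(1+\log_R\frac1\rho\Big).
\]
\end{corollary}

Without collusion we also obtain leading constants. For $T=1$, define
\begin{align}\label{eq:gamma}
\gamma_N=\inf_s\ \sup_{t>0}\ t\,\E X_t(s),
\end{align}
where $s$ ranges over random vectors in $[0,1]^N$ with $g(s)\ge1$.

\begin{theorem}\label{th:ham}
Let $T=1$ and fix $N\ge2$. For an integer $f\ge1$, let $D_{\rm avg}(L,f)$ be the supremum of $D^*$ over all $K$ and all additive libraries in which every $\bar W_k$ has expected Hamming weight at most $f$. As $L/f\to\infty$,
\[
D_{\rm avg}(L,f)=\Big(\frac{\gamma_N}2+o(1)\Big)f\log\frac Lf\,\ln\frac Lf .
\]
Moreover, $\gamma_2=2$, $\gamma_3=1$, and $\gamma_N\ln N\to1$ as $N\to\infty$.
\end{theorem}

\begin{remark}
Each change in Theorem~\ref{th:ham} has entropy at most $f\log(eL/f)$. So no factor depending only on $N$ converts the non-private cost into the private one. A third database halves the cost, whereas in classical PIR it saves at most a quarter.
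\end{remark}

Section~\ref{sec:conv} proves parts (b) and (c) of Theorem~\ref{th:main}, and Section~\ref{sec:ach} proves part (a). Section~\ref{sec:eval} proves the remaining statements.

\section{Proof of Main Result: Converse}\label{sec:conv}

Fix a scheme of cost $D$. The first lemma says that the update is paid for by the databases outside any colluding set, apart from a logarithmic error and a budget that all $K$ messages must share.

\begin{lemma}[Pointwise interference bound]\label{lem:int}
There are nonnegative random variables $J_{\cT,k}$ and $E_k$, with $J_{\cT,k}$ a function of $(V_\cT,W)$, such that $\PP_k$-almost surely, for every $\cT$,
\begin{align}\label{eq:int}
\Lambda_k\le\sum_{n\notin\cT}S_n+J_{\cT,k}+E_k.
\end{align}
Moreover, with $\eta(w)=\int_0^\infty\max_k\PP_k(E_k>t\,|\,W=w)\,dt$,
\begin{align}\label{eq:budget}
\sum_k\E J_{\cT,k}\le\sum_{n\in\cT}\E S_n,\qquad
\E\eta(W)\le3\log K+2\log\Big(6e\binom NT\Big).
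\end{align}
\end{lemma}

\begin{proof}
Fix $\cT$, write $V=V_\cT$, and let $p$ be the common law of $(V,W)$ in \eqref{eq:priv}. Let $V_{<i}$ be the part of $V$ before round $i$, and let $W_{-k}$ be the messages other than $W_k$. Define
\begin{gather*}
\Xi=-\sum_i\log p(A_{\cT,i}|V_{<i},Q_{\cT,i}),\qquad
G=\log\frac{p(W|V)}{p(W)},\qquad I_k=\log\frac{p(W_k|V)}{p(W_k)},\\
\tilde I_k=(I_k-\log K)^+,\qquad \Gamma=\max\Big\{\Xi,\sum_k\tilde I_k\Big\},\qquad J_{\cT,k}=(\Xi-\Gamma+\tilde I_k)^+.
\end{gather*}
If some $J_{\cT,k}$ is positive, then $\sum_kJ_{\cT,k}\le\Xi-\Gamma+\sum_k\tilde I_k$, because $\Xi-\Gamma\le0$. Thus $\sum_kJ_{\cT,k}\le\Xi$ in all cases. Kraft's inequality gives $\E\Xi\le\sum_{n\in\cT}\E S_n$, which proves the first half of \eqref{eq:budget}.

We next bound three likelihood ratios. The first is
\[
Y_{\cT,k}=2^{\Lambda_k+G-I_k-\Xi-\sum_{n\notin\cT}S_n}.
\]
Here $2^{G-I_k}=p(W_{-k}|V,W_k)/p(W_{-k})$. Under $\PP_k$ and given $(\hat W,U)=(y,u)$, the messages have pmf $P_k(w_k|y)p(w_{-k})$ and determine all conversations. Hence
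\[
\E_k[Y_{\cT,k}|y,u]\le\sum_w2^{-\Xi-\sum_{n\notin\cT}S_n}\,p(w_{-k}|v,w_k),
\]
where the sum is over the possible $w$, and $v$ is the resulting value of $V$. Group these $w$ by the sequence of answers of all $N$ databases. Within a group, $v$, $\Xi$ and the lengths are constant, and so is $w_k$, by correctness. The last factor therefore sums to at most $1$ within each group. The remaining weights sum to at most $1$ over the groups. Indeed, in each round the earlier answers determine the queries, the answers of $\cT$ are weighted by a conditional pmf, and the other answers obey Kraft's inequality. So $\E_kY_{\cT,k}\le1$.

Second, $2^{\Xi}p(V)=\prod_ip(Q_{\cT,i}|V_{<i})$. For fixed $w$ the queries determine the answers, so
\[
\E[2^{\Xi-G}|W=w]=\sum_{v:\,p(v|w)>0}\ \prod_ip(q_{\cT,i}|v_{<i})\le1.
\]
Third, $2^{\tilde I_k}\le1+2^{I_k}/K$, and the messages are independent, so
\[
\E\,2^{\sum_k\tilde I_k-G}\le\sum_vp(v)\prod_k\sum_{w_k}\Big(p(w_k)+\frac{p(w_k|v)}K\Big)=\Big(1+\frac1K\Big)^K\le e.
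\]
The last two bounds give $\E\,2^{\Gamma-G}\le1+e$.

Restore the index $\cT$ on $\Gamma$ and $G$, and set
\[
Z_k=1+\sum_\cT\big(Y_{\cT,k}+2^{\Gamma_\cT-G_\cT}\big),\qquad E_k=\log K+2\log Z_k.
\]
By the definition of $Y_{\cT,k}$,
\[
\Lambda_k=\sum_{n\notin\cT}S_n+(\Xi-\Gamma+I_k)+\log Y_{\cT,k}+(\Gamma-G),
\]
and \eqref{eq:int} follows from $I_k\le\tilde I_k+\log K$. Finally, $\E_kZ_k\le6\binom NT$. Markov's inequality and a sum over $k$ give
\[
\E\eta(W)\le\int_0^\infty\min\Big\{1,\ 6\binom NTK^{3/2}2^{-t/2}\Big\}dt,
\]
which is the second half of \eqref{eq:budget}.
\end{proof}

Without collusion, unequal marginals are easily repaired.

\begin{lemma}[Envelope lemma]\label{lem:env}
Let $T=1$. If random vectors $S^F$ satisfy (A1), then $\Phi(\cF)\le\int_0^\infty\max_F\E X_t(S^F)\,dt$.
\end{lemma}

\begin{proof}
Permute the coordinates of $S^F$ uniformly at random. Each coordinate then has tail $\E X_t(S^F)/N$. By a monotone coupling, increase each coordinate so that its tail becomes $\max_F\E X_t(S^F)/N$. This preserves (A1) and enforces (A2).
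\end{proof}

We now condition on $W=w$. For each $F\in\cF_m(w)$, choose among the messages with profile $F$ an index $k(F)$ that minimizes $\sum_\cT\E[J_{\cT,k}|w]$. Put
\[
d(w)=\sum_n\E[S_n|w],\qquad j(w)=\sum_{F\in\cF_m(w)}\sum_\cT\E[J_{\cT,k(F)}|w].
\]
The indices are chosen from disjoint sets of at least $m$ messages. So \eqref{eq:budget} gives
\begin{align}\label{eq:j}
\E\,d(W)=D,\qquad \E\,j(W)\le\binom{N-1}{T-1}\frac Dm.
\end{align}

\begin{proof}[Proof of Theorem~\ref{th:main}(b)]
For $k=k(F)$ and under $\PP_k(\cdot|w)$, define
\[
S_n^F=S_n+J_{\{n+1\},k}+\frac{E_k}{N-1},
\]
with database indices taken modulo $N$. The sum of all coordinates but the $n$th contains $J_{\{n\},k}$, and so is at least $\Lambda_k$ by \eqref{eq:int}. Hence (A1) holds. For positive $\alpha_1,\alpha_2,\alpha_3$ that sum to $1$,
\begin{align*}
\E X_t(S^F)\le{}&\sum_n\PP(S_n>\alpha_1t|w)+\sum_{F'\in\cF_m(w)}\sum_n\PP(J_{\{n\},k(F')}>\alpha_2t|w)\\
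&+N\max_k\PP_k\big(E_k>(N-1)\alpha_3t\,\big|\,w\big).
\end{align*}
By privacy, the right side does not depend on $F$. Lemma~\ref{lem:env} yields $\Phi(\cF_m(w))\le d(w)/\alpha_1+j(w)/\alpha_2+2\eta(w)/\alpha_3$. Averaging over $w$ with \eqref{eq:budget} and \eqref{eq:j}, we get
\[
\Phi_m\le\frac D{\alpha_1}+\frac{D/m}{\alpha_2}+\frac{6\log(8NK)}{\alpha_3}.
\]
The infimum over the $\alpha_i$ is the square of the sum of the square roots of the numerators.
\end{proof}

For part (c) we use Hoffman's bound \cite{hoffman}: for each real matrix $\mathsf A$ there is a constant $c_0$ such that, whenever $\mathsf A\mathbf x\le\mathbf b$ is solvable, every $\mathbf x$ is within $\ell_1$-distance $c_0\|(\mathsf A\mathbf x-\mathbf b)^+\|_\infty$ of a solution.

\begin{proof}[Proof of Theorem~\ref{th:main}(c)]
Let $\nu=\lceil2N/\epsilon\rceil$ and $\delta=L/\nu$. Consider the linear system stating that $(\pi_F)_{F\in\cF_m(w)}$ are pmfs on $\{0,\dots,\nu\}^N$, that they have equal marginals on each $\cT$, and that
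\begin{align}\label{eq:lp}
\pi_F(g\ge i)\ge\bar F((i-1)\delta),\qquad1\le i\le\nu.
\end{align}
The point mass at $(\nu,\dots,\nu)$ solves it, and any solution scaled by $\delta$ is an allocation. Its matrix depends only on $N$, $T$, $\nu$ and $|\cF_m(w)|\le r$.

Let $\pi_F$ be the law of $\tilde S=\min\{\lceil S/\delta\rceil+1,\nu\}$ under $\PP_{k}(\cdot|w)$, where $k=k(F)$ and all operations are coordinatewise. Privacy gives equal marginals. By \eqref{eq:int}, $\Lambda_k\le g(S)+\Delta$ with $\Delta=\sum_\cT J_{\cT,k}+E_k$. If $\Delta\le\delta$, then \eqref{eq:trunc} and $\Lambda_k\le L$ give $g(\tilde S)\ge\lceil\Lambda_k/\delta\rceil$. So \eqref{eq:lp} is violated by at most
\[
\PP_k(\Delta>\delta|w)\le(j(w)+\eta(w))/\delta.
\]
The coordinates of $\delta\tilde S$ have expected sum at most $d(w)+2N\delta$. Every scaled grid point has coordinate sum at most $N\nu\delta$. Moving to a solution by Hoffman's bound, we obtain
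\[
\Phi(\cF_m(w))\le d(w)+\epsilon L+c_0N\nu\,(j(w)+\eta(w)).
\]
Now average over $w$ using \eqref{eq:budget} and \eqref{eq:j}.
\end{proof}

\section{Proof of Main Result: Achievability}\label{sec:ach}

The user first obtains download lengths that suffice for its actual update and have the law of a good allocation. It then retrieves a syndrome with these lengths. We begin with an example in which the first step needs no communication.

\subsection{Example: $N=3$, $T=1$, and $L=3$}

There are uniform messages of two kinds. In a \emph{steady} message the last bit has been redrawn, so $\Lambda=1$. The copy of a \emph{bursty} message carries a flag. With probability $1/3$ the flag says that the copy is current, and $\Lambda=0$. Otherwise the change is uniform on the four patterns of weight at most one. Then $\Lambda=2$, and the two syndrome bits of the repetition code suffice, as in \cite{hab}. Here $M=5/3$, so padding costs $5/2$.

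Let $\mathbf r$ be a uniform binary vector, and let $\mathbf v_1,\mathbf v_2$ select the parities that the user needs. A database that receives a vector returns its inner product with $W$. The user assigns the following queries to the databases in a uniformly random order.
\begin{center}
\begin{tabular}{|l|c|c|c|}\hline
steady & $\mathbf r$ & $\mathbf r+\mathbf v_1$ & none\\\hline
bursty, not flagged current & $\mathbf r$ & $\mathbf r+\mathbf v_1$ & $\mathbf r+\mathbf v_2$\\\hline
bursty, flagged current & none & none & none\\\hline
\end{tabular}
\end{center}
For either kind, each database receives a uniform vector with probability $2/3$ and nothing otherwise. The cost is $2$. This equals $\Phi$, because $\sum_ns_n\ge\frac32g(s)$ and a bursty update has mean size $4/3$.

\subsection{The General Scheme}

Let $\beta=\lceil\log N\rceil$ and $q=2^\beta$. The following lemma applies the usual polynomial scheme \cite{hhg,fh} layer by layer.

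\begin{lemma}\label{lem:lin}
Let the databases hold a vector $\mathbf x$ over $\mathbb F_q$, and let $s\in\mathbb Z_{\ge0}^N$. The user can obtain any $g(s)$ linear functions of $\mathbf x$ by requesting $s_n$ inner products from database $n$, in such a way that the vectors sent to any $T$ databases are independent and uniform.
\end{lemma}

\begin{proof}
Fix distinct $z_1,\dots,z_N\in\mathbb F_q$. In layer $i=0,1,\dots$, each of the $X_i(s)$ databases with $s_n>i$ receives
\[
\sum_{l=0}^{T-1}z_n^l\mathbf r_l+\sum_{T\le l<X_i(s)}z_n^l\mathbf v_l.
\]
The $\mathbf r_l$ are fresh uniform vectors, and the $\mathbf v_l$ describe new desired functions. Any $T$ or fewer of these queries are independent and uniform. If $X_i(s)>T$, interpolating the answers yields every $\langle\mathbf v_l,\mathbf x\rangle$. The total yield is $\sum_i(X_i(s)-T)^+=g(s)$.
\end{proof}

Write $\Lambda_k(w_k,y)$ for the value of \eqref{eq:size} at $(W_k,\hat W)=(w_k,y)$. We use only the following property of this nonnegative function:
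\begin{align}\label{eq:count}
|\{w':\Lambda_k(w',y)\le\lambda\}|\le2^\lambda\qquad\text{for all }y\text{ and }\lambda\ge0.
\end{align}

\emph{Syndromes.} View messages as vectors in $\mathbb F_q^{L'}$, where $L'=\lceil L/\beta\rceil$. The user privately draws a uniform invertible $L'\times L'$ matrix $\mathsf H$. For each $(k,y)$, fix an ordering of all strings by nondecreasing $\Lambda_k(\cdot,y)$. Let $\ell\le L'$ be the least number of leading symbols of $\mathsf HW_k$ that distinguishes $W_k$ from all its predecessors in the ordering for $(k,\hat W)$. From $\ell$ or more leading symbols, the user recovers $W_k$ without error as the first consistent string. Two distinct strings agree in $i$ leading symbols with probability at most $q^{-i}$. By \eqref{eq:count}, for all integers $i\ge0$,
\[
\PP_k\big(\ell>\lceil\Lambda_k/\beta\rceil+i\ \big|\ W,\hat W\big)\le2^{-i}.
\]

\emph{Lengths.} For each $w$, fix an allocation for $\cF_1(w)$ of cost arbitrarily close to $\Phi(\cF_1(w))$. Let $\zeta$ be an independent geometric variable with $\PP(\zeta>i)=2^{-i}$, so that $\E\zeta=2$. Put
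\[
\tilde S_n^F=\min\{\lceil S_n^F/\beta\rceil+\zeta,\ L'\}.
\]
These vectors still satisfy (A2). Let $F$ be the profile of message $k$. By (A1) and \eqref{eq:trunc}, $g(\tilde S^F)$ stochastically dominates the law of $\ell$ under $\PP_k(\cdot|w)$. So there is a transition kernel, depending on $(w,k)$, that maps $\ell$ to a vector $s$ with $g(s)\ge\ell$ and with the law of $\tilde S^F$. The user's private randomness includes a list $u$ with one independent sample of $s$ for each of the finitely many triples $(w,k,\ell)$. The required vector $s$ is then a function of $W$ and $(\theta,\hat W,\mathsf H,u)$.

\emph{Round 1.} Each database tabulates this function for the stored $W$ and all values of $(\theta,\hat W,\mathsf H,u)$, filling impossible entries arbitrarily. An entry occupies $N\lceil\log(L'+1)/\beta\rceil$ symbols. The user reads its own entry by Lemma~\ref{lem:lin}, downloading this many symbols from each of the first $T+1$ databases. This costs at most $(T+1)N\log(4NL)$ bits.

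\emph{Round 2.} The user applies Lemma~\ref{lem:lin} to $W$ with the lengths $s$. It obtains $\min\{g(s),L'\}\ge\ell$ leading symbols of $\mathsf HW_\theta$ and decodes.

The first-round queries to $\cT$ are uniform and independent of $(W,s)$. Given $(W,s)$ and the first round, each $n\in\cT$ receives $s_n$ further independent uniform vectors. The law of $V_\cT$ given $W=w$ is therefore determined by $w$ and the law of $(s_n)_{n\in\cT}$, and the latter does not depend on $\theta$. This proves \eqref{eq:priv}. Round 2 costs at most $3N\beta$ bits more than the chosen allocations. The total overhead is at most $(T+4)N\log(4NL)$, which proves Theorem~\ref{th:main}(a).

\section{Evaluation of the Download Cost}\label{sec:eval}

\subsection{Proof of Theorem~\ref{th:eval}: Lower Bound}

Integrating $\bar F(t)\le\sum_{j:R^{j+1}>t}b_j/R^j$ shows that $M\le RB$. For $R=2$, we also have $b_j\le2^{j+1}\max_F\bar F(2^j)\le4\int_{2^{j-1}}^{2^j}\max_F\bar F(t)\,dt$. Hence
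\begin{align}\label{eq:BM}
M/2\le B\le4M\qquad\text{if }R=2.
\end{align}
Take an allocation of cost $D$. The function $\E X_t=\E X_t(S^F)$ does not depend on $F$, and its integral is $D$.

Suppose first that $T>N/2$, so that $R=2$. If $g(s)>t$, then at least $T+1$ coordinates exceed $t/(N-T)$. Thus $(T+1)\max_F\bar F(t)\le\E X_{t/(N-T)}$. Integration gives $D\ge\frac{T+1}{N-T}M\ge\frac N{8(N-T)}B$.

Now let $T\le N/2$. We need a polynomial $\phi$ of degree at most $T$ with
\begin{align}\label{eq:phi}
\mathbf 1\{z\ge1\}\le\phi(z)\le4\min\{1,z^2\},\qquad0\le z\le T^2/8.
\end{align}
Let $a=\lfloor T/2\rfloor+1$, substitute $z=\frac{a^2}2\sin^2u$, and define, by means of the Fej\'er kernel,
\[
\psi(z)=1-\frac{\sin^2(au)}{a^2\sin^2u}=\frac2{a^2}\sum_{i,l=1}^a\sin^2((i-l)u).
\]
The second expression shows that $\psi$ is a polynomial in $z$ of degree at most $a-1$, and that $0\le\psi(z)\le\frac{a^2}3\sin^2u\le z$. The first shows that $1-\frac1{2z}\le\psi(z)\le1$. Since $a^2/2\ge T^2/8$, the polynomial $\phi=4\psi^2$ satisfies \eqref{eq:phi}.

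Put $\kappa=T^2/(8N)$ and
\[
\Sigma(\tau)=\sum_n\min\{S_n^F,\tau\}=\int_0^\tau X_t\,dt,\qquad\chi_\lambda=\phi\big(\Sigma(\kappa\lambda)/\lambda\big).
\]
The argument of $\phi$ lies in $[0,T^2/8]$. When expanded, $\chi_\lambda$ is a sum of terms that each involve at most $T$ coordinates. By (A2), $\E\chi_\lambda$ does not depend on $F$. By \eqref{eq:phi},
\[
\int_0^\infty\E\chi_\lambda\,d\lambda\le\E\int_0^\infty4\min\{1,\Sigma(\infty)^2/\lambda^2\}\,d\lambda=8D.
\]

Couple $S^F$ with $\Lambda\sim F$ so that $g(S^F)\ge\Lambda$, and let $R^j<\Lambda\le R^{j+1}$. Then $\Sigma(\Lambda/T)\ge\Lambda$, since either $T$ coordinates reach $\Lambda/T$, or the $N-T$ smallest are not truncated. There are two cases.
\begin{itemize}
\item If $\Sigma(\kappa\Lambda/4)\ge\Lambda/2$, then $\chi_\lambda\ge1$ for all $\lambda\in[\Lambda/4,\Lambda/2]$.
\item Otherwise, $\int_{\kappa\Lambda/4}^{\Lambda/T}X_t\,dt\ge\Lambda/2$.
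\end{itemize}
Since $\kappa/4\ge1/(32TR)$, taking expectations and maximizing over $F$ gives
\[
b_j\le4\int_{R^j/4}^{R^{j+1}/2}\E\chi_\lambda\,d\lambda+2\int_{R^{j-1}/(32T)}^{R^{j+1}/T}\E X_t\,dt.
\]
The endpoints of the two intervals have ratios $2R\le R^2$ and $32R^2\le R^7$. As $j$ varies, almost every point is therefore covered at most $2$ and $7$ times, respectively. So $B\le64D+14D=78D$. Since $N/(N-T)\le2$, the lower bound follows.

\subsection{Proof of Theorem~\ref{th:eval}: Upper Bound}

If $N<2T^3$, use \eqref{eq:pad} and \eqref{eq:BM}. So let $N\ge2T^3$, whence $R=N/T^3$, and assume $B>0$. We use one packet length for each range of sizes, and add dummy downloads that make the first $T$ moments of the number of packets independent of $F$.

For $j\ge0$, let $\lambda_j=40BR^j$ and $b_j'=\max_F\E_{\Lambda\sim F}[\Lambda\mathbf 1\{\lambda_j<\Lambda\le\lambda_{j+1}\}]$. Each interval $(R^i,R^{i+1}]$ meets at most two of the new intervals, so $\sum_jb_j'\le2B$. Let
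\[
h=\lfloor N/(2T^2)\rfloor,\qquad s_j=\lambda_{j+1}/h,\qquad\text{so that}\quad2\lambda_j/T\le s_j\le4\lambda_j/T.
\]
To a size $\Lambda\in(\lambda_j,\lambda_{j+1}]$ assign $x=T+\lceil\Lambda/s_j\rceil$ packets of length $s_j$. Then $T\le x\le T+h\le N$ and $xs_j\le\Lambda+(T+1)s_j\le9\Lambda$. Let $\sigma_{F,j}(x)$ be the probability under $F$ of range $j$ and count $x$. We have
\[
\sum_xx\,\sigma_{F,j}(x)\le a_j,\qquad\text{where }a_j=9b_j'/s_j.
\]

Take the nodes $x_i=T+hi^2\le N$, $0\le i<T$, with Lagrange basis polynomials $\ell_i$. Set $c_0=1$ and $c_i=2/i^2$ for $i\ge1$. For $x\in[T,T+h]$ and $z=(x-T)/h$, we have $|\ell_0(x)|=\prod_{l=1}^{T-1}(1-z/l^2)\le c_0$. For $i\ge1$,
\[
|\ell_i(x)|=\frac z{i^2}\prod_{\substack{1\le l<T\\ l\ne i}}\frac{l^2-z}{|l^2-i^2|}\le\frac1{i^2}\cdot\frac{2\,((T-1)!)^2}{(T-1-i)!\,(T-1+i)!}\le c_i.
\]
Hence the dummy weights
\[
\sigma_{F,j}'(x_i)=\frac1{x_i}\Big(c_ia_j-\sum_xx\,\sigma_{F,j}(x)\,\ell_i(x)\Big)
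\]
are nonnegative. Let $\omega_{F,j}=\sigma_{F,j}+\sigma'_{F,j}$, where $\sigma'_{F,j}$ vanishes off the nodes. If $P$ is a polynomial of degree at most $T$ with $P(0)=0$, then interpolating $P(x)/x$ gives
\begin{align}\label{eq:mom}
\sum_xP(x)\,\omega_{F,j}(x)=a_j\sum_ic_i\frac{P(x_i)}{x_i},
\end{align}
which does not depend on $F$. With $P(x)=x$ we get $s_j\sum_xx\,\omega_{F,j}(x)\le9(1+\pi^2/3)b_j'\le39b_j'$. All counts are at least $T$, and $Ts_j\ge2\lambda_0$. So $\sum_{j,x}\omega_{F,j}(x)\le78B/(2\lambda_0)<1$.

With probability $\omega_{F,j}(x)$, put the value $s_j$ on a uniformly random set of $x$ coordinates and $0$ elsewhere. With the remaining probability take the zero vector. Given $j$ and $x$, the random set meets $\cT$ in a prescribed subset of size $l\ge1$ with probability
\[
(x)_l\,(N-x)_{T-l}/(N)_T,
\]
where $(x)_l$ is the falling factorial. This is a polynomial of degree $T$ that vanishes at $0$. By \eqref{eq:mom}, the probability of each nonzero pattern on $\cT$ is independent of $F$, and so (A2) holds.

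Finally, add $\lambda_0/(N-T)$ to every coordinate. This covers all sizes up to $\lambda_0$. Larger sizes are covered by the weights $\sigma_{F,j}$, since $(x-T)s_j\ge\Lambda$. Thus (A1) holds. The cost is at most $78B+2\lambda_0=158B$, which completes the proof.

\subsection{Proof of Corollary~\ref{cor}}

Let $\mu=\rho L$. Every profile has mean at most $\mu$, so $b_j\le\min\{\mu,R^{j+1}\}$. Also $b_j=0$ if $R^j\ge L$. Hence $B\le\mu(4+\log_R(1/\rho))$, and Theorems~\ref{th:main}(a) and~\ref{th:eval} give the upper bound.

For the lower bound, let $r=\lfloor\log_R(1/\rho)\rfloor+1$. For each $0\le j<r$, take $L$ messages whose first $L_j=\lceil\mu R^j\rceil$ bits are redrawn uniformly with probability $(\mu-1)/L_j$, and which are otherwise unchanged. Each change has entropy at most $1+(\mu-1)$. For large $L$, its size is at least $\mu R^j$ with probability at least $R^{-j}/2$. The laws that equal $\mu R^j$ with probability $R^{-j}/2$ and $0$ otherwise have $B=r\mu/2$, and $\Phi$ is monotone under stochastic domination. Apply Theorem~\ref{th:eval}, and then Theorem~\ref{th:main}(c) with $m=L$, $K=rL$ and $\epsilon=\rho/640$.

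\subsection{Proof of Theorem~\ref{th:ham}}

Throughout, $T=1$.

\begin{lemma}\label{lem:gamma}
Every nonempty family satisfies $\Phi(\cF)\ge\gamma_NM(\cF)$.
\end{lemma}

\begin{proof}
Assume $M>0$, and take an allocation of finite cost $D$. For $x>0$, let $F_x$ be the first member of $\cF$ that maximizes $\bar F(x)$. Define a measure on $[0,1]^N$ by
\[
\pi(\cdot)=\int_0^\infty\PP\big(\min\{S^{F_x}/x,1\}\in\cdot\,,\ g(S^{F_x})>x\big)\,dx.
\]
It is supported on $\{g\ge1\}$ by \eqref{eq:trunc}, and has mass at least $M$ by (A1). By (A2), $\int X_t\,d\pi\le\int_0^\infty\E X_{tx}\,dx=D/t$. Taking $t=1/N$ shows that the mass is finite. Normalizing $\pi$ gives $\gamma_N\le D/M$.
\end{proof}

\emph{Lower bound.} For each integer $d$ with $f<d\le L/2$, take $L$ messages whose change is a uniform string of weight $d$ with probability $f/d$, and zero otherwise. The size is at least $\log\binom Ld$ with probability at least $f/d$. Therefore
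\[
M\ge\sum_{f<d\le L/2}\frac fd\Big(\log\binom Ld-\log\binom L{d-1}\Big)\ge f\int_{f+1}^{L/2}\log\frac L{2x}\,\frac{dx}x=\Big(\frac12-o(1)\Big)f\log\frac Lf\,\ln\frac Lf.
\]
Apply Lemma~\ref{lem:gamma}, and then Theorem~\ref{th:main}(b) with $m=L$ and $K\le L^2$. The additive term is negligible, because $\log L\le f+\log(L/f)$.

\emph{Upper bound.} The function $\xi(d)=d\log(eL/d)$, with $\xi(0)=0$, is increasing on $[0,L]$. A Hamming ball of radius $d$ has at most $2^{\xi(d)}$ points. So \eqref{eq:count} holds for $\Lambda_k=\xi(|\bar W_k|)$, where $|\cdot|$ is the Hamming weight, and we may use these sizes in Section~\ref{sec:ach}.

Fix $\gamma>\gamma_N$, and take an independent vector $s$ as in \eqref{eq:gamma} with $\E X_t(s)\le\gamma/t$ for all $t$. The vectors $\Lambda_ks$ satisfy (A1). For $t=\xi(x)$ and $0<x\le L$,
\[
\E X_t(\Lambda_ks)\le\frac\gamma t\,\E[\Lambda_k\mathbf 1\{\Lambda_k>t\}]\le\frac{\gamma f}x,
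\]
since $\xi(d)/d$ is decreasing. The left side is always at most $N$, and it vanishes for $t\ge\xi(L)$. As $\xi'(x)=\log(L/x)$, Lemma~\ref{lem:env} bounds the allocation cost by
\[
N\xi(f)+\gamma f\int_f^L\log\frac Lx\,\frac{dx}x=N\xi(f)+\frac\gamma2f\log\frac Lf\,\ln\frac Lf.
\]
The first term and the overhead $5N\log(4NL)$ are of lower order. Let $\gamma\downarrow\gamma_N$.

\emph{The constants.} If $g(s)\ge1$, then two coordinates are at least $1/(N-1)$. Hence $\gamma_N\ge2/(N-1)$. For $N=2$ this is attained by $s=(1,1)$. For $N=3$, take $s=(Y,Y,1-Y)$, where $Y\in[\frac12,1]$ and $\PP(Y>t)=1/(2t)$ for $\frac12\le t<1$. Then $\E X_t(s)=1/t$ on $[\frac12,1)$. For $t<\frac12$,
\[
\frac1t-\E X_t(s)=\frac1t-3+\frac1{2(1-t)}=\frac{(1-2t)(2-3t)}{2t(1-t)}\ge0.
\]
So $\gamma_2=2$ and $\gamma_3=1$.

For general $N$, let $H_N$ be the $N$th harmonic number. For $1\le i<N$, with probability $1/((i+1)(H_N-1))$ set $i+1$ coordinates to $1/i$ and the rest to $0$. Then $\E X_t(s)\le1/(t(H_N-1))$, so $\gamma_N\le1/(H_N-1)$. Conversely, every $s$ in \eqref{eq:gamma} and every $0<a<1$ satisfy
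\[
1-Na\le\E\sum_n(s_n-a)^+=\int_a^1\E X_t(s)\,dt.
\]
Thus $\gamma_N\ge(1-Na)/\ln(1/a)$. Taking $a=1/(N\ln N)$ shows that $\gamma_N\ln N\to1$. This completes the proof.

\section{Conclusions and Discussions}

When the size of an update is random and its law depends on the message, the cost of privacy is no longer a PIR factor times a conditional entropy. It depends on the whole distributions of the sizes, through $\Phi$. With two databases, Lemma~\ref{lem:gamma} and \eqref{eq:pad} give $\Phi=2M$, so padding is an optimal allocation. With more databases, the user can hide the size in the number of databases that it downloads from. The saving over padding can be unbounded exactly when $N/T^3$ is unbounded.

Several questions remain. We have not determined the exact cost when few messages share each profile. There we obtain only a factor of $4$ for $T=1$, up to lower-order terms, and our converse for $T>1$ needs $m$ to be large in terms of $N$. We have no closed form for $\gamma_N$ when $N\ge4$. Finally, the first round reads from a very large table. This is free in the download model, but a practical scheme would have to obtain the lengths with modest upload and computation.

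\end{document}
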